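# Adaptive Bandits: The minimax price of not knowing the model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit game of Maillard and Munos. A player with $A$ actions receives a pool of $M$ models, each of which sorts histories into at most $C\ge2$ classes, and competes with the best mapping from classes to actions of the best model. Their algorithms have regret of order $T^{2/3}$ at time $T$. Exp4, run on all mappings, gives $O(\sqrt{TA(C\log A+\log M)})$.

We show that the minimax regret against arbitrary opponents is, up to universal constants and for all values of the parameters,
$$\min\Big\{T,\ \sqrt{TA\big(C\log(1+\min\{A,M\})+\log M\big)}\Big\}.$$
We also determine it when the models have different sizes. The upper bound is attained by a tractable algorithm. The lower bound shows that the cost of not knowing the model is paid again in every class. When the opponent is constrained by one of the models, the same rate is optimal whenever $M\ge\max\{2^C,\log^2A\}$.

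## 1 Introduction

The effect of a recommendation on a user may depend on what was shown before, on how it was received, or on the day of the week. A designer can usually list several summaries of the past that might matter, without knowing which one does. Maillard and Munos [13] formalized this situation as a bandit game with a pool of models.

In each round $t\le T$, a player picks an action $a_t$ in a set $\mathcal A$ of size $A\ge2$, while an opponent picks a reward vector $r_t\in[0,1]^{\mathcal A}$. Only $r_t(a_t)$ is revealed. Both sides may react to the past actions and revealed rewards. A model is a partition of these histories, and a strategy for that model assigns one action to each class.

**Motivating example** Take $M=A$ models with $C$ classes each. If the relevant model were known, the optimal regret would be of order $\sqrt{TAC}$. Naming a model takes $\log M$ nats, so one might expect $\sqrt{TA(C+\log M)}$ for the pool. We prove that the correct order is $\sqrt{TAC\log M}$. Now take only $\lceil\log A\rceil$ models. Counting strategies suggests $\sqrt{TAC\log A}$, but the correct order is $\sqrt{TAC\log\log A}$.

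**Pools of models in the literature** The main theorem of [13] (Theorem 3) bounds the regret by $O(T^{2/3}(AC\log A)^{1/3}\log^{1/2}M)$ against arbitrary opponents. Against constrained opponents it gives $O((TA)^{2/3}(C\log T)^{1/3}\log^{1/2}M)$. The lower bound in that paper is the single-model bound $\Omega(\sqrt{TAC})$.

Better upper bounds follow from bandits with expert advice. With each of the $MA^C$ strategies as an expert, Exp4 [4] gives
$$O\big(\sqrt{TA(C\log A+\log M)}\big).\tag{1}$$
Kale's refinement [12] (see also [6]) divides the number of experts by $A$ inside the logarithm, which leaves the order of (1) unchanged for $C\ge2$. The factor $\log A$ can be avoided by running INF [3] on each cell of the common refinement of the models, at a cost of $\sqrt{TAC^M}$. Corralling one learner per model [2] costs a factor polynomial in $M$.

Lower bounds for expert advice were proved by Seldin and Lugosi [16], Ito [11], Cesa-Bianchi et al. [6], and Chase, Ito and Mehalel [7]. The last of these shows that Kale's bound is optimal for unstructured experts. It does not show that (1) is optimal, because the $A^C$ strategies of a model form a product set.

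**Tractability** Maillard and Munos asked whether a tractable algorithm can improve on $T^{2/3}$ while remaining logarithmic in $M$. Bound (1) already does so, since the Exp4 weights factor over the classes of each model. Such factorizations appear in [5, Section 7] and, for hierarchical partitions, in [15]. We therefore take (1) as the bound to beat.

**Our contribution** We give a tractable algorithm that replaces $\log A$ in (1) by $\log(1+\min\{A,M\})$, for both kinds of opponents. We prove a matching lower bound against arbitrary opponents, for every list of model sizes. Against constrained opponents we prove a lower bound that matches for large pools. The remaining constrained cases are left open. To our knowledge, neither the improved upper bound nor a lower bound containing the product $C\log\min\{A,M\}$ was known.

## 2 Definitions and preliminary results

### 2.1 Models, opponents and regret

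Logarithms are natural. Let $h_{<t}$ be the sequence of actions and revealed rewards before round $t$. Given $h_{<t}$, the action $a_t$ and the vector $r_t$ are drawn independently, from laws that may depend on $h_{<t}$.

A pool is a family $(\Phi_\theta)_{\theta\in\Theta}$ of functions on histories, known to the player, with $\Theta=\{1,\dots,M\}$. The function $\Phi_\theta$ takes at most $C_\theta$ values, called classes. We write $c_t^\theta=\Phi_\theta(h_{<t})$ and number the models so that $C_1\ge\dots\ge C_M\ge2$. A model with one class adds no strategy to any other model, so the last inequality is harmless.

For a mapping $g$ from the classes of $\theta$ to $\mathcal A$, set
$$R_T(\theta,g)=\mathbb E\sum_{t=1}^T\big[r_t(g(c_t^\theta))-r_t(a_t)\big].$$
As in [13], the comparison is made along the history that actually occurs. The *adversarial regret* is $\tilde R_T^\Theta=\max_{\theta,g}R_T(\theta,g)$.

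**Definition 1** *An opponent is constrained if, for some $\theta^*\in\Theta$, the law of $r_t$ given $h_{<t}$ is a fixed function of $c_t^{\theta^*}$.*

For such an opponent, let $\mu_c(a)$ be the mean reward of $a$ in class $c$. The *stochastic regret* is
$$R_T^\Theta=\mathbb E\sum_{t=1}^T\Big[\max_a\mu_{c_t^{\theta^*}}(a)-\mu_{c_t^{\theta^*}}(a_t)\Big].$$
It equals $R_T(\theta^*,g^*)$ for $g^*(c)\in\arg\max_a\mu_c(a)$, and it coincides with $\tilde R_T^\Theta$.

The minimax values are
$$\tilde V_T=\sup_{\text{pool}}\ \inf_{\text{player}}\ \sup_{\text{opponent}}\tilde R_T^\Theta,
\qquad
V_T=\sup_{\text{pool}}\ \inf_{\text{player}}\ \sup_{\text{constrained opponent}}R_T^\Theta,$$
where the pools have the prescribed sizes $C_1,\dots,C_M$. This is the order of quantifiers in [13, Theorem 2]. Clearly $V_T\le\tilde V_T\le T$, and neither value decreases when models are added or sizes are increased.

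### 2.2 A forecaster for a single class

For $\beta>0$, let
$$f_\beta(x)=x\log x-\frac{1+\beta x}{\beta}\log(1+\beta x),\qquad\text{so that}\qquad f_\beta'(x)=\log\frac{x}{1+\beta x}.$$
This is the classical Bose–Einstein entropy, up to sign, scaling and a linear term. For a vector $L\in\mathbb R^{\mathcal A}$ of cumulative losses, define
$$\Psi_\beta(L)=\min_{\xi}\Big\{\langle\xi,L\rangle+\sum_af_\beta(\xi(a))-Af_\beta(1/A)\Big\},$$
where $\xi$ ranges over distributions on $\mathcal A$. The minimizer is unique and has the form
$$\xi_\beta(L)(a)=\frac1{\nu e^{L(a)}-\beta}>0,\tag{2}$$
with $\nu$ fixed by normalization. It is thus an implicitly normalized forecaster in the sense of [3], and it tends to exponential weights as $\beta\to0$. Below, $e_a$ denotes a coordinate vector.

**Lemma 1** *We have $\Psi_\beta(0)=0$. For all $L$, $a$ and $z\ge0$, with $\xi=\xi_\beta(L)$,*
$$\Psi_\beta(L)\le L(a)+\min\{\log A,\ 1+\log(1+A/\beta)\},\tag{3}$$
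$$\exp\big(\Psi_\beta(L)-\Psi_\beta(L+ze_a)\big)\le1-z\xi(a)+z^2\xi(a)\Big(1+\frac\beta2\xi(a)\Big).\tag{4}$$

The proof is in Appendix A.1. A larger $\beta$ lowers the cost per class in (3) and raises the variance term in (4).

## 3 Playing optimally with a pool of models

### 3.1 Upper bounds on the regret

The algorithm Pool-INF (Figure 1) runs forecaster (2) in every class of every model. It weights each model by the exponential of minus the sum of its potentials. We will see that the extra variance in (4) adds up to at most $\frac12\sum_\theta\beta_\theta$, whatever the current weights are. Exp4 already has variance of order $A$, so a total budget $\sum_\theta\beta_\theta\le A$ costs only a constant factor.

> **Parameters:** $\eta>0$ and weights $\pi_\theta>0$ with $\sum_\theta\pi_\theta\le1$.
>
> **Initialization:** $\beta_\theta=A\pi_\theta$ and $L_1^{\theta,c}=0$ for all $\theta,c$.
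>
> For $t=1,\dots,T$:
>
> 1. Set $w_t(\theta)=\pi_\theta\exp\big(-\sum_c\Psi_{\beta_\theta}(L_t^{\theta,c})\big)$, $W_t=\sum_\theta w_t(\theta)$ and $p_t=w_t/W_t$.
> 2. Set $\xi_t^\theta=\xi_{\beta_\theta}(L_t^{\theta,c_t^\theta})$ and $q_t=\sum_\theta p_t(\theta)\xi_t^\theta$.
> 3. Play $a_t\sim q_t$ and set $z_t=\eta(1-r_t(a_t))/q_t(a_t)$.
> 4. Set $L_{t+1}^{\theta,c}=L_t^{\theta,c}+z_te_{a_t}\mathbb I_{c=c_t^\theta}$.

Figure 1: The Pool-INF algorithm.

The analysis uses potentials in the manner of [1]. Taking a soft maximum of potentials is a known device in full-information learning (see, e.g., [9]). Bounding the variance of Exp4 through the overlap of the recommendations goes back to McMahan and Streeter [14]. Two-level schemes with the opposite arrangement, INF above exponential weights, are used for feedback graphs in [8, 10].

**Theorem 1** *For every pool, every opponent and every $(\theta,g)$, Pool-INF satisfies*
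$$R_T(\theta,g)\le\frac{C_\theta D_\theta+\log(1/\pi_\theta)}{\eta}+\frac32\eta TA,
\qquad D_\theta=\min\{\log A,\ 1+\log(1+1/\pi_\theta)\}.$$

The proof is in Appendix A.2. For instance, fix $C$, take $\pi_\theta=1/M$ and tune $\eta$. The regret with respect to every model with at most $C$ classes is then at most
$$\sqrt{6TA\big(C\min\{\log A,\ 1+\log(1+M)\}+\log M\big)}.$$
This holds however large the other models are. It therefore improves both statements of [13, Theorem 3], including the one that involves only the size of the true model.

**Tractability** Only one class per model changes in a round. If $\xi$, $\Psi$ and their sums are stored, a round takes $M$ class evaluations, $O(MA)$ operations and $M$ scalar normalizations. After subtracting $\min_aL(a)$ from $L$, the root $\nu$ in (2) lies in $[\beta+1,\beta+A]$, where $|\partial_\nu\log\xi(a)|\le1$. Bisection thus reaches relative accuracy $\delta$ in $O(A\log(A/\delta))$ operations. As is usual for INF, the analysis treats the normalization as exact.

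### 3.2 The minimax regret against arbitrary opponents

Define
$$\Gamma=\max_{1\le i\le M}C_i\log\big(1+\min\{i,A\}\big)+\log M.$$

**Theorem 2** *There is a universal constant $c_0>0$ such that, for all $T\ge1$, $A\ge2$, $M\ge1$ and $C_1\ge\dots\ge C_M\ge2$,*
$$c_0\min\{T,\sqrt{TA\Gamma}\}\ \le\ \tilde V_T\ \le\ \min\{T,5\sqrt{TA\Gamma}\}.$$
*Pool-INF attains the upper bound with $\pi_i=1/(i(i+1))$ and $\eta=\sqrt{8\Gamma/(3TA)}$.*

For equal sizes, $\Gamma=C\log(1+\min\{A,M\})+\log M$. If the sizes decay even slowly, say $C_i\le\max\{2,C/\log(1+i)\}$, then $\Gamma=O(C+\log M)$, and the factor $\log A$ of (1) disappears for any number of models.

The lower bound hides a good pair of actions in each of about $C/2$ phases. The opponent offsets the advantage of this pair by small biases on all pairs, so that the observed rewards carry no information about which model is right. The player therefore faces all $M$ models afresh in every phase.

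### 3.3 Lower bounds against constrained opponents

A constrained opponent has fixed means in each class and cannot apply such offsets. We hide the model through the class functions instead. A model moves to a neutral class once it has gathered a constant amount of evidence in the current phase. The true model then stays hidden for a number of phases of order $\log M$.

**Theorem 3** *There is a universal constant $c_1>0$ with the following property. Let all sizes equal $C\ge2$ and let $M\ge\log^2A$. Then, for all $T$,*
$$V_T\ge c_1\min\Big\{T,\ \sqrt{TA\big(C+\min\{C,\log M\}\log(1+\min\{A,M\})+\log M\big)}\Big\}.$$
*In particular, if $M\ge\max\{2^C,\log^2A\}$, then $V_T$ is of order $\min\{T,\sqrt{TA\Gamma}\}$, and Pool-INF is minimax optimal up to a constant.*

Theorems 2 and 3 are proved in Appendices A.2 to A.6.

## Future work

We have not determined $V_T$ when $C$ is much larger than $\log M$, or when $M<\log^2A$. In those cases our bounds differ by a factor $O(\sqrt{\log(1+\min\{A,M\})})$. Our lower bounds also concern the worst pool of given sizes, and the hard pools read the revealed rewards. It would be interesting to know the rate for models that depend only on past actions.

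## A Technical proofs

### A.1 The single-class potential

**Proof of Lemma 1.** Write $f=f_\beta$. We have $f(0)=0$, $f'(0+)=-\infty$ and $f''(x)=1/(x(1+\beta x))>0$. The minimizer is therefore unique and interior. It satisfies
$$L(b)+f'(\xi(b))+\log\nu=0\quad\text{for all }b,$$
which is (2). At $L=0$ it is uniform, so $\Psi_\beta(0)=0$.

**Step 1. Range.** Choosing $\xi=e_a$ gives
$$\Psi_\beta(L)-L(a)\le f(1)-Af(1/A)=\int_0^1\big[f'(x)-f'(x/A)\big]dx=\int_0^1\log\frac{A+\beta x}{1+\beta x}\,dx.$$
The fraction is at most $A$. It is also at most $1+A/(\beta x)\le(1+A/\beta)/x$. Integrating these two bounds proves (3).

**Step 2. Curvature.** Let $\varphi(z)=\Psi_\beta(L+ze_a)$, with minimizer $\xi_z$. The minimizer is smooth in $z$ by the implicit function theorem, and $\varphi'(z)=\xi_z(a)$. Put $\omega_b=\xi_z(b)(1+\beta\xi_z(b))$. Differentiating the optimality condition and the constraint $\sum_b\xi_z(b)=1$ gives
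$$\varphi''(z)=-\omega_a\Big(1-\frac{\omega_a}{\sum_b\omega_b}\Big)\in[-\omega_a,0].$$
Hence $\xi_z(a)$ and $\omega_a$ are nonincreasing in $z$. The increment $d=\varphi(z)-\varphi(0)$ thus satisfies
$$0\le d\le z\xi(a),\qquad d\ge z\xi(a)-\frac{z^2}2\xi(a)\big(1+\beta\xi(a)\big).$$
Now (4) follows from $e^{-d}\le1-d+d^2/2$ and $\xi(a)^2\le\xi(a)$. □

### A.2 The regret of Pool-INF

**Proof of Theorem 1.** Write $l_t=1-r_t$.

**Step 1. One round.** Apply (4) to the active class of each model and average with weights $p_t$:
$$\frac{W_{t+1}}{W_t}\le1-z_tq_t(a_t)+z_t^2q_t(a_t)+\frac{z_t^2}2\sum_\theta\beta_\theta\,p_t(\theta)\,\xi_t^\theta(a_t)^2.$$
We have $p_t(\theta)\xi_t^\theta(a_t)\le q_t(a_t)$ and $z_tq_t(a_t)=\eta l_t(a_t)\le\eta$. Therefore
$$\log\frac{W_{t+1}}{W_t}\le-\eta l_t(a_t)+\frac{\eta^2}{q_t(a_t)}\Big(1+\frac12\sum_\theta\beta_\theta\xi_t^\theta(a_t)\Big).$$
Given $h_{<t}$, the last term has mean $\eta^2(A+\frac12\sum_\theta\beta_\theta)\le\frac32\eta^2A$. Since $W_1\le1$,
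$$\mathbb E\log W_{T+1}\le-\eta\,\mathbb E\sum_tl_t(a_t)+\frac32\eta^2TA.\tag{5}$$

**Step 2. Comparison.** Keeping only the term $\theta$ in $W_{T+1}$ and using (3),
$$\log W_{T+1}\ge\log\pi_\theta-C_\theta D_\theta-\sum_cL_{T+1}^{\theta,c}(g(c)).$$
The last sum equals $\sum_tz_t\mathbb I_{a_t=g(c_t^\theta)}$. As $q_t>0$ and $c_t^\theta$ is a function of $h_{<t}$, its mean is $\eta\,\mathbb E\sum_tl_t(g(c_t^\theta))$. Combining this with (5) proves the theorem. □

**Proof of the upper bound in Theorem 2.** For $\pi_i=1/(i(i+1))$,
$$D_i\le\min\{\log A,\ 1+2\log(1+i)\}\le\tfrac72\log(1+\min\{i,A\}).$$
Moreover $\log(1/\pi_i)\le\log2+2\log M$, and $\log2\le\frac12C_i\log(1+\min\{i,A\})$. So $C_iD_i+\log(1/\pi_i)\le4\Gamma$ for every $i$. Theorem 1 gives $\tilde R_T^\Theta\le\sqrt{24\,TA\Gamma}$. □

### A.3 The paired-action setting

Both main lower bounds use the following setting. Pairing the actions and letting random signs select within a pair follows Ito [11] and Chase, Ito and Mehalel [7]. Splitting time into phases is standard, as in [16]. The new ingredients are the two mechanisms that keep the model hidden from one phase to the next.

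Let $k=\lfloor A/2\rfloor$. Label the actions $(u,\sigma)$, with a *pair* $u\in\{1,\dots,k\}$ and a sign $\sigma=\pm1$. If $A$ is odd, the spare action is a copy of $(1,+1)$. Fix an injection $\iota:\{\pm1\}^\Theta\to[0,1]$. The rewards are
$$r_t(u,\sigma)=\tfrac14\big(1+\sigma Y_t(u)+\iota(x_{t+1})\big).$$
Given $h_{<t}$, the $Y_t(u)$ are independent signs with means $\delta_t(u)$, to be specified. The vector $x_{t+1}$ is uniform on $\{\pm1\}^\Theta$ and drawn independently. We set $x_1=(1,\dots,1)$. The term $\iota(x_{t+1})$ is common to all actions and cancels in every regret.

Write $a_t=(u_t,\sigma_t)$ and $y_t=Y_t(u_t)$. Given $a_t$, observing the reward is equivalent to observing $(y_t,x_{t+1})$. Let $\mathcal G_t$ be generated by $(x_s,a_s,y_s)_{s<t}$. Then $h_{<t}$ carries exactly the information in $\mathcal G_t$ and $x_t$. For $t\ge2$, the vector $x_t$ is uniform and independent of $\mathcal G_t$. Class functions may thus use $x_t$. They are defined arbitrarily on histories that cannot occur.

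Fix a player. There are finitely many histories, and the player is described by the conditional laws of $a_t$ given $h_{<t}$. Let $q_t(u)$ be the conditional probability that $u_t=u$. Let $\mathbb P_0$ be the law of the game when $\delta_t\equiv0$. For any other choice of biases, the density with respect to $\mathbb P_0$ on $\mathcal G_{t+1}$ is
$$\prod_{s\le t}\big(1+y_s\delta_s(u_s)\big).\tag{6}$$

We split time into $J\le T$ phases of $n=\lfloor T/J\rfloor$ rounds, followed by the leftover rounds. Note that $Jn\ge T/2$. Opponents are indexed by a model $\theta$ and hidden pairs $u^*=(u_1^*,\dots,u_J^*)$. We bound the regret averaged over uniform $(\theta,u^*)$, which bounds the worst case from below. Processes attached to a phase are restarted at its first round. Their *final value* is the value after its last update.

### A.4 Hiding the model with an arbitrary opponent

**Theorem 4** *Let $k\ge16$, $M\ge2$, $1\le J\le T$ and $m=\min\{M,k\}$. There is a pool of $M$ models, each with at most $2J$ classes, such that every player has an opponent with*
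$$\tilde R_T^\Theta\ge\tfrac1{160}\min\{T,\sqrt{TJk\log m}\}.$$

**Proof:** Set $\varepsilon=\min\{1/2,\sqrt{k\log m/(48n)}\}$ and $\gamma=24\varepsilon^2/k$. Then $\gamma\le1$ and $(1+\gamma)^n\le\sqrt m$. Norms are Euclidean.

**Step 1. Construction.** In phase $j$, the class of model $\theta$ is $(j,x_t(\theta))$. Leftover rounds reuse the classes of phase $J$ and have $\delta_t\equiv0$, so they contribute zero regret.

Let $b_t(u)=\mathbb I_{q_t(u)\le12/k}$. At most $k/12$ pairs have $b_t(u)=0$. For each $\theta$, define a vector $\zeta_t^\theta$ on the pairs. It is uniform at the start of each phase and evolves by
$$\zeta_{t+1}^\theta(v)=\zeta_t^\theta(v)\Big(1+\varepsilon x_t(\theta)y_tb_t(u_t)\big(\mathbb I_{u_t=v}-\zeta_t^\theta(u_t)\big)\Big).\tag{7}$$
This update preserves positivity and total mass. So $\zeta_t^\theta$ is a $\mathcal G_t$-measurable probability vector. In phase $j$, opponent $(\theta,u^*)$ uses
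$$\delta_t(u)=\varepsilon x_t(\theta)b_t(u)\big(\mathbb I_{u=u_j^*}-\zeta_t^\theta(u)\big).$$
We compare the player with model $\theta$ and the strategy $g(j,\sigma)=(u_j^*,\sigma)$.

**Step 2. The history has law $\mathbb P_0$.** By (7), the factors of (6) belonging to phase $j$ and preceding round $t$ multiply to $k\zeta_t^\theta(u_j^*)$. This has average one over $u_j^*$. Hence, for each fixed $\theta$ and uniform $u^*$, the history has law exactly $\mathbb P_0$, and the conditional law of $u_j^*$ given $h_{<t}$ is $\zeta_t^\theta$.

It follows that the player's term $\sigma_ty_t$ has mean zero. The comparator's term $x_t(\theta)Y_t(u_j^*)$ has mean
$$\varepsilon\,\mathbb E_0\sum_ub_t(u)\zeta_t^\theta(u)\big(1-\zeta_t^\theta(u)\big).$$
Put $\bar\zeta_t=\frac1M\sum_\theta\zeta_t^\theta$. Averaged over $(\theta,u^*)$, the regret of round $t$ is at least
$$\frac\varepsilon4\Big(1-\mathbb E_0\sum_{u:\,b_t(u)=0}\bar\zeta_t(u)-\frac1M\sum_\theta\mathbb E_0\|\zeta_t^\theta\|^2\Big).\tag{8}$$

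**Step 3. Each posterior stays spread out.** Let $G_t^\theta(u)=\zeta_t^\theta(u)(e_u-\zeta_t^\theta)$. Then
$$\zeta_{t+1}^\theta-\zeta_t^\theta=\varepsilon x_t(\theta)y_tb_t(u_t)G_t^\theta(u_t),\qquad\sum_u\|G_t^\theta(u)\|^2\le2\|\zeta_t^\theta\|^2.$$
Under $\mathbb P_0$ the increment is centered given $h_{<t}$. Since $q_t(u)b_t(u)\le12/k$, its conditional second moment is at most $\gamma\|\zeta_t^\theta\|^2$. After $i\le n$ rounds of a phase, therefore,
$$\mathbb E_0\|\zeta_t^\theta\|^2\le\frac{(1+\gamma)^i}k\le\frac{\sqrt m}k\le\frac14.\tag{9}$$

**Step 4. Their average stays near uniform.** In the same way,
$$\mathbb E_0\big[\|\bar\zeta_{t+1}-\bar\zeta_t\|^2\mid h_{<t}\big]\le\frac{12\varepsilon^2}k\sum_u\Big\|\frac1M\sum_\theta x_t(\theta)G_t^\theta(u)\Big\|^2.$$
The vectors $G_t^\theta(u)$ are $\mathcal G_t$-measurable. For $t\ge2$, averaging over $x_t$ removes the cross terms and leaves at most $\gamma M^{-2}\sum_\theta\|\zeta_t^\theta\|^2$. For $t=1$, the right side is at most $\gamma/k$. Since $\bar\zeta_t$ is a martingale within a phase, (9) yields
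$$\mathbb E_0\|\bar\zeta_t\|^2\le\frac1k\Big(1+\gamma+\frac{(1+\gamma)^n-1}M\Big)\le\frac3k.$$
By Cauchy–Schwarz, the first expectation in (8) is at most $\sqrt{(k/12)(3/k)}=1/2$.

**Step 5. Conclusion.** Each round of each phase contributes at least $\varepsilon/16$. The total is at least
$$\frac{Jn\varepsilon}{16}\ge\frac1{16}\min\Big\{\frac T4,\sqrt{\frac{TJk\log m}{96}}\Big\}.\qquad\square$$

### A.5 Hiding the model with a constrained opponent

**Theorem 5** *Let $k\ge64$, $1\le J\le T$ and $\kappa\ge1$ satisfy*
$$8\cdot12^{J-1}e^{2\kappa}\log k\le M.\tag{10}$$
*If $J\ge2$, assume also that $e^\kappa\le k$. There is a pool of $M$ models such that every player has a constrained opponent with*
$$R_T^\Theta\ge\tfrac1{400}\min\{T,\sqrt{TJk\kappa}\}.$$
*Each model has at most $2$ classes if $J=1$, and at most $2J+1$ otherwise.*

**Proof:** Set $N=\lceil32n/k\rceil$ and $\varepsilon=\min\{1/2,\sqrt{\kappa/N}\}$. Then $N-1\le n/2$ and $(1+\varepsilon^2)^N\le e^\kappa$.

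**Step 1. Construction.** At the start of each phase, set $\Lambda_t^\theta(u)=1$ for all $\theta,u$. Let $Z_t^\theta=\frac1k\sum_u\Lambda_t^\theta(u)$. Define $\alpha_t^\theta=\mathbb I_{Z_t^\theta<8}$ if $J\ge2$, and $\alpha_t^\theta=1$ if $J=1$. Update by
$$\Lambda_{t+1}^\theta(u)=\Lambda_t^\theta(u)\big(1+\varepsilon\alpha_t^\theta x_t(\theta)y_t\mathbb I_{u_t=u}\big).$$
The quantities $\Lambda_t^\theta$, $Z_t^\theta$ and $\alpha_t^\theta$ are $\mathcal G_t$-measurable functions of the history. Their definition does not involve the player's strategy.

In phase $j$, the class of $\theta$ is $(j,x_t(\theta))$ if $\alpha_t^\theta=1$, and a neutral class otherwise. Leftover rounds, which exist only if $J\ge2$, are neutral.

Opponent $(\theta,u^*)$ uses $\delta_t(u)=\varepsilon\sigma\mathbb I_{u=u_j^*}$ when the class of $\theta$ is $(j,\sigma)$, and $\delta_t\equiv0$ when it is neutral. This opponent is constrained, so every round has nonnegative regret. Let $\mathbb P$ be the joint law of a uniform $(\theta,u^*)$ and the game.

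**Step 2. Earlier phases reveal little about the model.** Fix a phase $j$, with first round $t_0$. Let $H^\theta$ be the product of the final values of $Z^\theta$ over the earlier phases, and let $\bar H=\frac1M\sum_\theta H^\theta$.

By (6), $\bar H$ is the density of $\mathbb P$ with respect to $\mathbb P_0$ on $\mathcal G_{t_0}$. Given $\mathcal G_{t_0}$, the model has law $p(\theta)=H^\theta/(M\bar H)$, and $u_j^*$ is uniform and independent of it.

If $J\ge2$, then $Z^\theta$ grows by a factor of at most $3/2$ per round and freezes once it reaches $8$. So $H^\theta\le12^{J-1}$, which also holds for $J=1$. Moreover,
$$\mathbb P(\bar H<1/2)=\mathbb E_0\big[\bar H\,\mathbb I_{\bar H<1/2}\big]\le1/2.$$
With probability at least $1/2$, therefore,
$$\sum_\theta p(\theta)^2\le\max_\theta p(\theta)\le\rho:=2\cdot12^{J-1}/M.\tag{11}$$

In Steps 3 to 5 we condition on a value of $\mathcal G_{t_0}$ satisfying (11), and count only the plays of phase $j$. Let $E_u$ be the event that pair $u$ is played at least $N$ times. Let $\tau_u$ be the time just after its $N$-th play, or $t_0+n$ if there is no such play.

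**Step 3. A second-moment bound.** Fix $u$ and define
$$S_t(u)=\sum_\theta p(\theta)\Lambda_t^\theta(u),\qquad
X_t=\sum_\theta p(\theta)\alpha_t^\theta\Lambda_t^\theta(u)x_t(\theta),\qquad
v_t=\sum_\theta p(\theta)^2\Lambda_t^\theta(u)^2.$$
Under $\mathbb P_0$, $S_t(u)$ is a martingale starting at one, with increments $\varepsilon y_tX_t\mathbb I_{u_t=u}$. Thus
$$\mathbb E_0S_{\tau_u}(u)^2=1+\varepsilon^2\,\mathbb E_0\sum_{t_0\le t<\tau_u}X_t^2\,\mathbb I_{u_t=u}.$$
The player sees $x_t$ before choosing $u_t$. To handle this dependence, we use
$$X_t^2\,\mathbb I_{u_t=u}\le2v_t\log k\;\mathbb I_{u_t=u}+(X_t^2-2v_t\log k)_+.$$
For $t\ge2$, Hoeffding's inequality gives $\mathbb P_0(X_t^2>sv_t\mid\mathcal G_t)\le2e^{-s/2}$. Integrating over $s\ge2\log k$ shows that the positive part has conditional mean at most $4v_t/k$. The event $\{t<\tau_u\}$ belongs to $\mathcal G_t$. For $t=1$ we simply have $X_1^2=1$.

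Let $n_t$ be the number of plays of $u$ before round $t$. The process $v_t(1+\varepsilon^2)^{-n_t}$ starts at most at $\rho$. It is a nonnegative $\mathbb P_0$-supermartingale for the filtration generated by $(h_{<t},a_t)$, and the round of the $i$-th play of $u$ is a stopping time of this filtration. Optional stopping, for each $i\le N$ and for each fixed $t$, gives
$$\mathbb E_0\sum_{t_0\le t<\tau_u}v_t\mathbb I_{u_t=u}\le N\rho e^\kappa,\qquad
\mathbb E_0\big[v_t\mathbb I_{t<\tau_u}\big]\le\rho e^\kappa.$$
We have $4n/k\le N/8$ and $N\varepsilon^2\le\kappa\le e^\kappa$. Together with (10), this gives
$$\mathbb E_0S_{\tau_u}(u)^2\le1+\varepsilon^2+\varepsilon^2\rho e^\kappa\Big(2N\log k+\frac{4n}k\Big)\le\frac54+3\rho e^{2\kappa}\log k\le2.$$

**Step 4. The hidden pair is seldom played $N$ times.** By (6), $S_t(u)$ is the density of $\mathbb P(\cdot\mid u_j^*=u)$ with respect to $\mathbb P_0$ on $\mathcal G_t$. The event $E_u$ belongs to $\mathcal G_{\tau_u}$. At most $n/N\le k/32$ of the events $E_u$ can occur together. By Step 3, Cauchy–Schwarz and concavity,
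$$\mathbb P(E_{u_j^*})=\frac1k\sum_u\mathbb E_0\big[S_{\tau_u}(u)\mathbb I_{E_u}\big]\le\frac1k\sum_u\sqrt{2\,\mathbb P_0(E_u)}\le\sqrt{\frac2{32}}=\frac14.$$

**Step 5. The true model seldom becomes neutral before then.** This step is needed only for $J\ge2$. Fix the opponent $(\theta,u^*)$ and write $\tau=\tau_{u_j^*}$.

For $u\ne u_j^*$, the process $\Lambda_t^\theta(u)$ is a martingale. Each play of $u_j^*$ multiplies $\Lambda_t^\theta(u_j^*)$ by a factor with conditional mean $1+\varepsilon^2\alpha_t^\theta$. Hence $Z_t^\theta$ is a nonnegative submartingale. The same stopping argument as in Step 3 gives $\mathbb E\Lambda_\tau^\theta(u_j^*)\le e^\kappa$, so $\mathbb EZ_\tau^\theta\le1+e^\kappa/k\le2$. By Doob's inequality, $Z^\theta$ reaches $8$ by time $\tau$ with probability at most $1/4$.

**Step 6. Conclusion.** By Steps 2, 4 and 5, the following holds with unconditional probability at least $1/4$: the hidden pair is played at most $N-1\le n/2$ times, and the true model is never neutral during the phase. On this event, at least $n/2$ rounds have regret $\varepsilon/4$. The total regret is thus at least $Jn\varepsilon/32$.

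If $N=1$, then $\varepsilon=1/2$. Otherwise $N\le64n/k$. In both cases $\varepsilon\ge\min\{1/2,\sqrt{k\kappa/(64n)}\}$, and so
$$\frac{Jn\varepsilon}{32}\ge\frac1{32}\min\Big\{\frac T4,\sqrt{\frac{TJk\kappa}{128}}\Big\}.\qquad\square$$

### A.6 Assembling the lower bounds

For small $A$ or $M$ we use the classical bound of [4, Theorem 5.1 and its proof]. It states that for $K\ge2$ arms and $n\ge1$ rounds there is an $\varepsilon\in(0,1/4]$ with the following property. If a uniformly drawn arm has Bernoulli$(1/2+\varepsilon)$ rewards and the others have Bernoulli$(1/2)$ rewards, then every player has expected regret at least $\frac1{20}\min\{n,\sqrt{nK}\}$ with respect to that arm.

Say that a minimax value is *$B$-hard* if it is at least a universal constant times $\min\{T,\sqrt{TAB}\}$. A value that is both $B$-hard and $B'$-hard is $(B+B')$-hard. The classical bound has two consequences.

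**(i) $V_T$ is $C_1$-hard.** Take one model whose classes are $\min\{C_1,T\}$ consecutive blocks of nearly equal length. Put an independent $A$-armed instance in each block.

**(ii) If $A<128$, then $V_T$ is $\log M$-hard.** We may assume $M\ge2$. Take $d=\min\{\lfloor\log_2M\rfloor,T\}$ blocks of length $\lfloor T/d\rfloor$, adding the leftover rounds to the last one. For each $\sigma\in\{\pm1\}^d$, take a model whose class in block $j$ is $\sigma_j$. Split the actions into two groups labeled $\pm1$, with a common reward within each group. Let the good group be the one named by the class of the true model. For uniform $\sigma$, the blocks are independent two-armed instances. The regret is at least $\frac1{20}\min\{T/2,\sqrt{Td}\}$, which suffices because $A$ is bounded.

In what follows, if the stated value of $J$ exceeds $T$, we replace it by $T$. Theorems 4 and 5 then give a constant times $T$, which is enough.

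**Proof of Theorem 3.** Let $\ell=\log(1+\min\{A,M\})$ and $B=C+\min\{C,\log M\}\ell+\log M$.

If $M<2^{24}$, then $B=O(C)$ and (i) applies. If $A<128$, then $B=O(C+\log M)$, and (i) and (ii) apply.

Otherwise we have $k\ge64$, $\log M\ge16$, $8\le M^{1/8}$ and $\log k\le\log A\le M^{1/2}$. Since $\log12<5/2$, condition (10) holds whenever $J\le\frac1{10}\log M$ and $\kappa\le\frac1{16}\log M$. We apply Theorem 5 twice.

- With $J=1$ and $\kappa=\frac1{16}\log M$, it shows that $V_T$ is $\log M$-hard.
- For $C\ge3$, take $J=\lfloor\min\{(C-1)/2,\frac1{10}\log M\}\rfloor$ and $\kappa=\min\{\log k,\frac1{16}\log M\}$. It shows that $V_T$ is $\min\{C,\log M\}\ell$-hard. For $C=2$ this term is $O(\log M)$ and is already covered.

Together with (i), this shows that $V_T$ is $B$-hard.

Finally, if $M\ge2^C$, then $\min\{C,\log M\}\ge C\log2$, so $B\ge\Gamma\log2$. The upper bound of Theorem 2 completes the last assertion. □

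**Proof of the lower bound in Theorem 2.** Let $i$ attain the maximum in the definition of $\Gamma$, and call that maximum $\Gamma_0$.

If $A<32$ or $i=1$, then $\Gamma_0=O(C_1)$ and (i) applies. Otherwise, apply Theorem 4 to the first $i$ models with $J=\lfloor C_i/2\rfloor$. This is allowed because each of them may have $C_i$ classes. In both cases $\tilde V_T$ is $\Gamma_0$-hard.

If $M\ge\log^2A$, Theorem 3 with $C=2$ shows that $\tilde V_T$ is also $\log M$-hard. If $M<\log^2A$, then $M\le A$, and so $\log M\le C_M\log(1+\min\{M,A\})\le\Gamma_0$. In either case $\tilde V_T$ is $\Gamma$-hard. □
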